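# A short proof of the formula for the second-order subdifferential of maximum functions

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 49J53.

*Key words and phrases.* Second-order subdifferential, maximum function, complementarity set, change of coordinates.

**Abstract.** We give a short and self-contained proof of the formula of Emich and Henrion for the second-order subdifferential of the maximum of coordinates. One linear substitution turns the graph of the subdifferential locally into a product of a line, a point and copies of the planar complementarity set. The formula can then be read off factor by factor. The same idea yields their formula for the extended partial second-order subdifferential of a finite maximum of $\mathcal C^2$ functions with affinely independent active partial gradients, without appeal to a second-order chain rule.

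## 1 Introduction

The second-order subdifferential goes back to B. S. Mordukhovich [4], who defined it as the coderivative of the subdifferential mapping in order to study the sensitivity of variational systems. It has since become a standard tool in stability theory and in the derivation of optimality conditions for hierarchical problems (see, e.g., [5, 6]). Consider, for instance, the stationary points of a parametric minimax problem,

$$S(x):=\{y\mid 0\in\partial_y\varphi(x,y)\},\qquad \varphi(x,y):=\max_{i=1,\dots,m}g_i(x,y).$$

A dual analysis of $S$ calls for the normal cone to the graph of $\partial_y\varphi$. The model case is the maximum of coordinates $\theta(x)=\max_i x_i$.

An explicit formula for the second-order subdifferential of $\theta$ was found by Emich and Henrion [2, Theorem 5]. Their proof starts from a description by pairs of faces of a critical cone [6, Lemma 4.4], which originates in the work of Dontchev and Rockafellar [1]. They determine the faces, their differences and the polars of these differences, and then reduce the resulting union over pairs of index sets to a single member. Mordukhovich and Sarabi [7, Proposition 6.1] gave another proof by specializing their formula for general convex piecewise linear functions [7, Theorem 5.1], which is again a union over index sets. Both arguments thus need a substantial theorem on polyhedral objects, followed by a simplification of its output.

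In this note we avoid both steps. A subgradient of $\theta$ always has a positive component, say the $k$-th one. At all nearby points of the graph, the maximum is then attained by $x_k$. After $x_k$ is subtracted from the other coordinates, the complementarity conditions describing the graph are independent of each other, and only a normal cone in the plane remains to be computed. Section 3 carries this out. In Section 4 the same idea gives the formula [2, Theorem 10] for $\varphi$, under the assumptions made there: the $g_i$ are of class $\mathcal C^2$ and the active partial gradients are affinely independent. In [2] this result depends on a chain rule from [6], which we do not need.

Both formulae are due to Emich and Henrion; our contribution is their derivation. Its ingredients are familiar. The normal cone to the complementarity set is a basic tool for equilibrium constraints [9], and smooth inequality systems with linearly independent gradients are reduced to it in [3] by means of second-order transformation formulae. The fact that indices with positive multipliers stay active is proved for general convex piecewise linear functions in [7, Theorem 3.4], and local reductions of such functions by linear maps appear in [8]. The completion to a basis in Section 4 follows the proof of [6, Theorem 3.1].

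## 2 Basic concepts and notation

We write $\operatorname{gr}M$ for the graph of a multifunction $M$ and $Z^0$ for the polar cone of a set $Z$. The following notions are standard (see [5, 6, 10]).

**Definition 1.** The contingent cone to a closed set $C\subseteq\mathbb R^p$ at $x\in C$ is

$$T_C(x):=\{d\mid \exists\, t_j\downarrow0,\ d_j\to d:\ x+t_jd_j\in C\ \ \forall j\}.$$

Its polar $\hat N_C(x):=[T_C(x)]^0$ is the Fréchet normal cone. The Mordukhovich normal cone $N_C(\bar x)$ consists of all limits of vectors $x_j^*\in\hat N_C(x_j)$ with $x_j\in C$ and $x_j\to\bar x$.

These cones depend only on the part of $C$ near the reference point. The subdifferential of a locally Lipschitz function $f$ is $\partial f(x):=\{s\mid (s,-1)\in N_{\operatorname{epi}f}(x,f(x))\}$. For a function of two arguments we put $\partial_yf(x,y):=\partial f(x,\cdot)(y)$. For a finite maximum of $\mathcal C^1$ functions, the subdifferential is the convex hull of the active gradients [10, Exercise 8.31].

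**Definition 2.** The second-order subdifferential of $f$ at $(\bar x,\bar s)\in\operatorname{gr}\partial f$ is given by

$$\partial^2f(\bar x,\bar s)(u):=\{w\mid (w,-u)\in N_{\operatorname{gr}\partial f}(\bar x,\bar s)\}.$$

The extended partial second-order subdifferential at $(\bar x,\bar y,\bar s)\in\operatorname{gr}\partial_yf$ is given by

$$\tilde\partial^2_yf(\bar x,\bar y,\bar s)(u):=\{\tilde w\mid (\tilde w,-u)\in N_{\operatorname{gr}\partial_yf}(\bar x,\bar y,\bar s)\}.$$

We use two textbook rules [10, Proposition 6.41 and Exercise 6.7], whose proofs we include for completeness. Section 3 needs the second rule only for an invertible linear map.

**Lemma 3.** *Let $C$ and $D$ be closed sets and $\bar x\in C$.*

(i) *$N_{C\times D}(\bar x,\bar y)=N_C(\bar x)\times N_D(\bar y)$ for all $\bar y\in D$.*

(ii) *If $F$ is of class $\mathcal C^1$ near $\bar x$, $\nabla F(\bar x)$ is surjective, and $C$ coincides with $F^{-1}(D)$ near $\bar x$, then $N_C(\bar x)=\nabla F(\bar x)^TN_D(F(\bar x))$.*

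*Proof.* (i) The cone $T_{C\times D}(x,y)$ contains $T_C(x)\times\{0\}$ and $\{0\}\times T_D(y)$, and it is contained in $T_C(x)\times T_D(y)$. Take polars and then limits.

(ii) If $\nabla F(\bar x)$ is invertible, then $F$ is a local diffeomorphism, so $T_D(F(x))=\nabla F(x)T_C(x)$ for $x\in C$ near $\bar x$. Again take polars and limits. In general, append $l$ linear components to $F$ so that its Jacobian becomes invertible, replace $D$ by $D\times\mathbb R^l$, and use (i). □

Finally, consider the planar complementarity set

$$\Lambda:=\{(a,b)\in\mathbb R^2\mid a\le0,\ b\ge0,\ ab=0\},$$

a union of two half-axes. Its Fréchet normal cone is $\{0\}\times\mathbb R$ where $a<0$, it is $\mathbb R\times\{0\}$ where $b>0$, and it is $\mathbb R_+\times\mathbb R_-$ at the origin. Passing to limits changes nothing in the first two cases and gives the union of all three cones at the origin. Hence, for $(a,b)\in\Lambda$,

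$$(p,-q)\in N_\Lambda(a,b)\iff
\begin{cases}
p=0 & \text{if } a<0,\\
q=0 & \text{if } b>0,\\
(q>0\Rightarrow p\ge0)\ \text{ and }\ (q<0\Rightarrow p=0) & \text{if } a=b=0.
\end{cases}\tag{1}$$

## 3 The second-order subdifferential of the maximum of coordinates

Let $\theta(x):=\max_{i=1,\dots,m}x_i$ on $\mathbb R^m$. Let $J(x):=\{i\mid x_i=\theta(x)\}$, with complement $J^c(x)$. Then

$$\partial\theta(x)=\Big\{s\in\mathbb R^m_+\ \Big|\ \sum_{i=1}^ms_i=1,\ \ s_i=0\ \ \forall i\in J^c(x)\Big\}.\tag{2}$$

Given $(\bar x,\bar s)\in\operatorname{gr}\partial\theta$, we split $J(\bar x)$ into

$$K:=\{i\in J(\bar x)\mid\bar s_i=0\},\qquad L:=\{i\in J(\bar x)\mid\bar s_i>0\}.$$

By (2), $L\neq\emptyset$.

**Theorem 4** ([2, Theorem 5]). *Let $(\bar x,\bar s)\in\operatorname{gr}\partial\theta$ and $u\in\mathbb R^m$. Then $\partial^2\theta(\bar x,\bar s)(u)\neq\emptyset$ exactly when the components $u_i$, $i\in L$, have a common value $c$. If they do, then*

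$$\partial^2\theta(\bar x,\bar s)(u)=\Big\{w\ \Big|\ \sum_{i=1}^mw_i=0,\ \ w_i\ge0\ \ \forall i\in J_>,\ \ w_i=0\ \ \forall i\in J^c(\bar x)\cup J_<\Big\},\tag{3}$$

*where $J_>:=\{i\in J(\bar x)\mid u_i>c\}$ and $J_<:=\{i\in J(\bar x)\mid u_i<c\}$.*

*Proof.* Fix $k\in L$. Whenever $s_k>0$, we have

$$s\in\partial\theta(x)\iff\sum_{i=1}^ms_i=1\ \text{ and }\ (x_i-x_k,\,s_i)\in\Lambda\quad\forall i\ne k.\tag{4}$$

Indeed, either side forces $\theta(x)=x_k$, and then the right-hand side restates (2). Thus, near $(\bar x,\bar s)$, the set $\operatorname{gr}\partial\theta$ is the preimage of $\mathbb R\times\{1\}\times\Lambda^{m-1}$ under the invertible linear map

$$F(x,s):=\Big(x_k,\ \sum_{i=1}^ms_i,\ (x_i-x_k,\,s_i)_{i\ne k}\Big).$$

The components of $(w,-u)$ in the new coordinates, that is, those of $(F^T)^{-1}(w,-u)$, are the coefficients in the identity

$$\langle w,x\rangle-\langle u,s\rangle=\Big(\sum_{i=1}^mw_i\Big)x_k-u_k\sum_{i=1}^ms_i+\sum_{i\ne k}\big[w_i(x_i-x_k)-(u_i-u_k)s_i\big].$$

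The normal cones to the factors $\mathbb R$ and $\{1\}$ are $\{0\}$ and $\mathbb R$, respectively. By Lemma 3, therefore, $w\in\partial^2\theta(\bar x,\bar s)(u)$ if and only if

$$\sum_{i=1}^mw_i=0\quad\text{and}\quad\big(w_i,-(u_i-u_k)\big)\in N_\Lambda(\bar x_i-\bar x_k,\ \bar s_i)\quad\forall i\ne k.\tag{5}$$

By the three cases of (1), the inclusions in (5) say that

- $w_i=0$ for $i\in J^c(\bar x)$;
- $u_i=u_k$ for $i\in L\setminus\{k\}$;
- for $i\in K$, $w_i\ge0$ if $u_i>u_k$, and $w_i=0$ if $u_i<u_k$.

So (5) has no solution unless $u$ is constant on $L$. If it is, then $c=u_k$ and $J_>\cup J_<\subseteq K$, so the solutions form the set (3), which contains $0$. □

The choice $u=0$ gives $c=0$ and $J_>=J_<=\emptyset$, and we recover [2, Corollary 6]:

**Corollary 5.** *For all $(\bar x,\bar s)\in\operatorname{gr}\partial\theta$,*

$$\partial^2\theta(\bar x,\bar s)(0)=\Big\{w\ \Big|\ \sum_{i=1}^m w_i=0,\ \ w_i=0\ \ \forall i\in J^c(\bar x)\Big\}.$$

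All cases of (1) occur in the following example.

**Example 6.** Let $\bar x=(1,1,1,1,0)$, $\bar s=(\frac12,\frac12,0,0,0)$, $u=(2,2,3,1,7)$ and $k=1$. For $i=2,\dots,5$, the points of $\Lambda$ in (5) are $(0,\frac12)$, $(0,0)$, $(0,0)$, $(-1,0)$, and the differences $u_i-u_1$ are $0,1,-1,5$. Hence

$$\partial^2\theta(\bar x,\bar s)(u)=\{w\mid w_1+w_2+w_3=0,\ w_3\ge0,\ w_4=w_5=0\}.$$

## 4 The extended partial second-order subdifferential of a finite maximum of smooth functions

Let $g:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be of class $\mathcal C^2$ and $\varphi:=\theta\circ g$. We abbreviate $z=(x,y)$ and put $I(z):=J(g(z))$, with complement $I^c(z)$. Then

$$\partial_y\varphi(z)=\Big\{\sum_{i=1}^mv_i\nabla_yg_i(z)\ \Big|\ v\in\partial\theta(g(z))\Big\}.\tag{6}$$

Fix $\bar z=(\bar x,\bar y)$ and $\bar s\in\partial_y\varphi(\bar z)$. We shall assume that the vectors $\nabla_yg_i(\bar z)$, $i\in I(\bar z)$, are affinely independent, which means that the vectors $(\nabla_yg_i(\bar z),1)$ are linearly independent. This is called graphical linear independence in [2]. It ensures that exactly one $\bar v\in\partial\theta(g(\bar z))$ represents $\bar s$ in (6). We set

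$$L:=\{i\mid\bar v_i>0\},\qquad H:=\begin{bmatrix}\nabla^2_{xy}\langle\bar v,g\rangle(\bar z)\\ \nabla^2_{yy}\langle\bar v,g\rangle(\bar z)\end{bmatrix},$$

so that $H$ is the transposed Jacobian of $z\mapsto\sum_i\bar v_i\nabla_yg_i(z)$ at $\bar z$.

**Theorem 7** ([2, Theorem 10]). *Let $g$ be of class $\mathcal C^2$, let the vectors $\nabla_yg_i(\bar z)$, $i\in I(\bar z)$, be affinely independent, and let $u\in\mathbb R^d$. Then $\tilde\partial^2_y\varphi(\bar z,\bar s)(u)\ne\emptyset$ exactly when the numbers $\langle\nabla_yg_i(\bar z),u\rangle$, $i\in L$, have a common value $c$. If they do, then*

$$\tilde\partial^2_y\varphi(\bar z,\bar s)(u)=\Big\{Hu+\sum_{i=1}^mw_i\nabla g_i(\bar z)\ \Big|\ \sum_{i=1}^mw_i=0,\ \ w_i\ge0\ \ \forall i\in I_>,\ \ w_i=0\ \ \forall i\in I^c(\bar z)\cup I_<\Big\},$$

*where*

$$I_>:=\{i\in I(\bar z)\mid\langle\nabla_yg_i(\bar z),u\rangle>c\},\qquad I_<:=\{i\in I(\bar z)\mid\langle\nabla_yg_i(\bar z),u\rangle<c\}.$$

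*Proof.* Deleting the functions inactive at $\bar z$ changes neither $\varphi$ near $\bar z$ nor the asserted formula. So we may suppose that $I(\bar z)=\{1,\dots,m\}$. Fix $k\in L$ and put $h_i:=g_i-g_k$ for $i\ne k$. The vectors $\nabla_yh_i(\bar z)$ are linearly independent, and we complete them to a basis of $\mathbb R^d$ by the columns of a (possibly empty) matrix $B$. For $v'=(v_i)_{i\ne k}$ and $r\in\mathbb R^{d-m+1}$, define

$$\Psi(z,v',r):=\Big(z,\ \nabla_yg_k(z)+\sum_{i\ne k}v_i\nabla_yh_i(z)+Br\Big).$$

The vectors $\nabla_yh_i(z)$ and the columns of $B$ remain a basis for all $z$ in an open neighborhood $U$ of $\bar z$. Hence $\Psi$ is a $\mathcal C^1$ diffeomorphism of $U\times\mathbb R^d$ onto itself. It maps $P:=(\bar z,\bar v',0)$ to $(\bar z,\bar s)$.

With $v_k:=1-\sum_{i\ne k}v_i$, the second component of $\Psi$ equals $\sum_{i=1}^mv_i\nabla_yg_i(z)+Br$. By (6) and the injectivity of $\Psi$, the point $\Psi(z,v',r)$ lies in $\operatorname{gr}\partial_y\varphi$ if and only if $r=0$ and $v\in\partial\theta(g(z))$. Since $v_k>0$ near $P$, (4) shows that $\Psi^{-1}(\operatorname{gr}\partial_y\varphi)$ coincides near $P$ with

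$$C:=\{(z,v',r)\mid r=0,\ \ (h_i(z),v_i)\in\Lambda\ \ \forall i\ne k\}.$$

The map $(z,v',r)\mapsto\big((h_i(z),v_i)_{i\ne k},\,r\big)$ has a surjective Jacobian at $P$, because the $\nabla h_i(\bar z)$ are linearly independent. Lemma 3 gives

$$N_C(P)=\Big\{\Big(\sum_{i\ne k}w_i\nabla h_i(\bar z),\,-q,\,\rho\Big)\ \Big|\ (w_i,-q_i)\in N_\Lambda(0,\bar v_i)\ \ \forall i\ne k,\ \ \rho\in\mathbb R^{d-m+1}\Big\}.$$

By Lemma 3(ii) applied to $\Psi$, we have $\tilde w\in\tilde\partial^2_y\varphi(\bar z,\bar s)(u)$ if and only if $N_C(P)$ contains

$$\nabla\Psi(P)^T(\tilde w,-u)=\Big(\tilde w-Hu,\ -\big(\langle\nabla_yh_i(\bar z),u\rangle\big)_{i\ne k},\ -B^Tu\Big).$$

Putting $w_k:=-\sum_{i\ne k}w_i$, we see that this holds if and only if $\tilde w=Hu+\sum_{i=1}^mw_i\nabla g_i(\bar z)$ for some $w$ with

$$\sum_{i=1}^mw_i=0\quad\text{and}\quad\big(w_i,-\langle\nabla_yg_i(\bar z)-\nabla_yg_k(\bar z),u\rangle\big)\in N_\Lambda(0,\bar v_i)\quad\forall i\ne k.$$

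This is system (5) for the point $(g(\bar z),\bar v)$ and the direction with components $\langle\nabla_yg_i(\bar z),u\rangle$. Its solutions were determined in the proof of Theorem 4, and both assertions follow. □

**Remark 8.** For $n=0$, Theorem 7 describes the full second-order subdifferential of a finite maximum of $\mathcal C^2$ functions with affinely independent active gradients. Applying this case to $g(\bar x,\cdot)$ gives the conventional partial second-order subdifferential, under the assumptions of Theorem 7.
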